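# Almost sure limit sets of Taylor's law ratios and performance ratios in random samples with infinite moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ratios in Taylor's law, and many measures of investment performance, are products of powers of sample means or are asymptotic to such products. We determine all possible almost sure limit sets of such a product. The observations are independent copies of a nonnegative random vector with at least one infinite mean. No regularity of the tails is assumed, and the coordinates may be arbitrarily dependent. If some nonempty set of the exponents sums to zero, every nonempty closed subset of $[0,\infty]$ occurs. Otherwise, the limit set contains $0$ or $\infty$ and omits at most one interval, and we list the sets that occur for each choice of exponents. In particular, for nonnegative data with infinite mean, the sample variance divided by a power $b>2$ of the sample mean never stays bounded away from both zero and infinity. We also extend the Kesten–Erickson strong law to a comparison of one sample mean with a power of another, when the power exceeds 1 or the two variables are never both positive. For real-valued returns with $\mathbb E|X|=\infty$, this yields a necessary and sufficient condition for the almost sure Taylor's law for the lower semivariance, and all possible limit sets of the Sortino ratio.

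Taylor's law | semivariance | strong law | limit set | Sortino ratio

Taylor's law relates a variance to a power of a mean [Taylor (1)]. Brown et al. (2) found a version of this law in samples from nonnegative stable distributions, which have infinite mean. Brown, Cohen, Tang, and Yam (3) (hereafter BCTY) extended it to semivariances and higher moments and applied it to the Sortino and Farinelli–Tibiletti ratios.

Most of those results assume a power-law tail and describe a statistic at one large sample size. An ecologist or investor, however, follows a single growing record whose distribution is unknown. We ask what the ratios can do along such a record.

For the mean of a real-valued sample, Kesten (4) showed that any closed set containing $\pm\infty$ can be the set of limit points. One might expect ratios of heavy-tailed moments to be equally unconstrained, since one observation can change them by an arbitrarily large factor. We show that, unless the exponents cancel, their limit sets have at most one gap. We also extend the test of Erickson (5) for divergence to infinity to nonlinear ratios.

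Section 1 fixes notation, and Section 2 reviews earlier work. Section 3 contains the general theorems. Section 4 applies them to Taylor's law, and Section 5 to returns of both signs. All proofs are in the *SI Appendix*, which follows the references.

> **Significance.** When a quantity has infinite mean, its running average never settles. Scaling laws and performance indices try to cancel this instability by dividing one running average by a power of another. For independent, identically distributed observations, we find every set of values that such a ratio can keep approaching. Unless the power is exactly 1, the ratio cannot settle at a finite positive value, and the values it eventually avoids form a single interval.

## 1. Preliminary

We abbreviate "almost surely" to a.s. Let $Y_i=(Y_{i,1},\dots,Y_{i,d})$, $i\ge1$, be independent copies of a random vector $Y\in[0,\infty)^d$. Our standing assumption is:

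**(H)** No coordinate of $Y$ is a.s. zero, and at least one coordinate has infinite mean.

Put $S_{n,j}:=\sum_{i\le n}Y_{i,j}$ and $\bar Y_{n,j}:=S_{n,j}/n$. For nonzero real exponents $\gamma_1,\dots,\gamma_d$, define

$$R_n:=\prod_{j=1}^d \bar Y_{n,j}^{\,\gamma_j}.\tag{1}$$

This is defined once all $S_{n,j}$ are positive, hence a.s. for all large $n$. The *limit set* $\mathcal C$ is the set of subsequential limits of $R_n$ in $[0,\infty]$. The Hewitt–Savage zero–one law, applied to a countable base of open sets, shows that $\mathcal C$ is a.s. equal to a nonrandom closed set. The same holds for the other limit sets below.

**Definition 1.** Numbers or vectors $\gamma_1,\dots,\gamma_d$ are *resonant* if $\sum_{j\in J}\gamma_j=0$ for some nonempty $J\subset\{1,\dots,d\}$.

When $d=2$, we write $Y=(A,B)$ and consider $\bar A_n/\bar B_n^{\,b}$ with $b>0$. This ratio is resonant only for $b=1$. A typical size of $\bar A_n$ is $\beta_A(n)$, where

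$$\beta_A(t):=\sup\{y\ge0:\ y\le \mathbb E\min(A,ty)\}.\tag{2}$$

The function $\beta_A$ is finite and nondecreasing. For $t>1/\mathbb P(A>0)$, it is positive and satisfies

$$\mathbb E\min\{A/(t\beta_A(t)),\,1\}=1/t.\tag{3}$$

For independent copies $X_i$ of a real variable $X$, we follow the notation of BCTY. With $x_+:=\max(x,0)$ and $x_-:=(-x)_+$,

$$M_h':=\frac1n\sum_{i\le n}X_i^h,\qquad M_h:=\frac1n\sum_{i\le n}(X_i-M_1')^h,\qquad M_h^\pm:=\frac1n\sum_{i\le n}(X_i-M_1')_\pm^h.$$

The sample variance is $v_n:=nM_2/(n-1)$. The upper and lower semivariances are $v_n^\pm:=nM_2^\pm/(n-1)$.

## 2. Background and Prior Results

Suppose $X\ge0$ has a tail asymptotic to a positive multiple of $x^{-\alpha}$, with $0<\alpha<1$. For $h>1$, BCTY (theorem 3) proved convergence in distribution of

$$W_n:=\frac{M_h'}{(M_1')^{\alpha(h,1)}},\qquad \alpha(h,1):=\frac{h-\alpha}{1-\alpha}.\tag{4}$$

Related weak limits appear in Albrecher et al. (6) and Cohen et al. (7), and for randomly weighted averages in Kevei and Mason (8). BCTY (theorem 1) also proved an almost sure law that needs no tail regularity. If $X\ge0$ and $\mathbb EX=\infty$, then

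$$v_n^-/(M_1')^2\to1\quad\text{a.s.}\tag{5}$$

The classical almost sure theory compares a sum with constants or with another sum. Feller (9) gave a series test for comparison with constants. Chow and Robbins (10) proved that no constants keep a normalized nonnegative sum with infinite mean bounded away from both $0$ and $\infty$.

The closest results to ours are those of Kesten (4) and Erickson (5). Kesten proved that, if $\mathbb E|X|=\infty$, the sample mean a.s. tends to $+\infty$, tends to $-\infty$, or has both as limit points. Erickson found integral tests that distinguish these cases by comparing accumulated gains with accumulated losses. Erickson and Kesten (11) studied limit points of random walks under other deterministic normalizations. Aaronson et al. (12) studied almost sure ratios of occupation times. We know of no earlier classification of the limit sets in Eq. **1**.

Several of our tools are borrowed. Reading sample means backward as a martingale is classical. That one observation carries a fixed share of an infinite-mean sum infinitely often is known from Kesten's work. The series in Theorem 3 has the form used for random walks by Spitzer (13) and Kesten (4), and its proof uses a weak form of a correlation bound in Dembo et al. (14).

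## 3. Limit Sets of Power-Law Ratios

**A. Connectedness.** The main theorem applies to several ratios at once, so we allow vector exponents.

**Theorem 1.** *Assume (H), and let $\gamma_1,\dots,\gamma_d\in\mathbb R^k$ be nonresonant. Then the a.s. limit set of*

$$L_n:=\sum_{j=1}^d\gamma_j\log\bar Y_{n,j}$$

*in the one-point compactification $\mathbb R^k\cup\{\infty\}$ is connected and contains $\infty$.*

**Corollary 1.** *Assume (H) and nonresonant real exponents. Then $\mathcal C$ is $[0,a]$, $[c,\infty]$, or $[0,a]\cup[c,\infty]$ for some $0\le a\le c\le\infty$.*

The steps of $L_n$ need not tend to zero, so the usual argument for connectedness of a limit set is unavailable. We instead delete observations in reverse order. With probability bounded below, the few large observations survive while the others thin out evenly. On that event, $L_n$ follows a continuous curve, and nonresonance forces the curve to travel far.

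**B. The Complete List.** If all exponents have the same sign, the strong law gives $R_n\to0$ or $R_n\to\infty$. Otherwise, let $\gamma_+$ be the sum of the positive exponents and $\gamma_-$ the sum of the absolute values of the negative ones.

**Theorem 2.** *Fix nonzero real exponents that include both signs. As the law of $Y$ ranges over all laws satisfying (H), exactly the following sets occur as $\mathcal C$.*

1) *For resonant exponents: all nonempty closed subsets of $[0,\infty]$.*
2) *For nonresonant exponents:*
   - *$\{0\}$, $\{\infty\}$, and all sets $[0,a]\cup[c,\infty]$ with $0\le a\le c\le\infty$;*
   - *all sets $[0,a]$ with $0<a<\infty$, provided some positive exponent is less than $\gamma_-$;*
   - *all sets $[c,\infty]$ with $0<c<\infty$, provided some negative exponent has absolute value less than $\gamma_+$.*

**C. Which Set Occurs.** The next theorem identifies $\mathcal C$, including the endpoints $a$ and $c$, from the marginal distributions of $R_n$.

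**Theorem 3.** *Assume (H), with any nonzero real exponents. A point $z\in[0,\infty]$ belongs to $\mathcal C$ if and only if $\sum_n n^{-1}\mathbb P(R_n\in U)=\infty$ for every open neighborhood $U$ of $z$.*

For two means, divergence to infinity can be decided from the law of a single observation.

**Theorem 4 (nonlinear Kesten–Erickson test).** *Let $(A,B)$ satisfy (H). Suppose either that $b>1$, or that $b>0$ and $AB=0$ a.s. If*

$$\sum_n\mathbb P\left\{(B/n)^b>A/n+\beta_A(n)\right\}\tag{6}$$

*converges, then $\bar A_n/\bar B_n^{\,b}\to\infty$ a.s. If it diverges, then $\liminf \bar A_n/\bar B_n^{\,b}=0$ a.s.*

The case $b=1$, $AB=0$ is the classical test (4, 5). Some restriction on the pair is necessary when $b\le1$, because Theorem 2 then allows a finite positive lower limit.

## 4. Taylor's Law for the Upper Semivariance and Higher Moments

Every exponent $b>h$ equals $\alpha(h,1)$ for exactly one $\alpha\in(0,1)$. In the next theorem, $\alpha$ only labels the exponent, and $X$ need not have a tail index.

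**Theorem 5.** *Let $X\ge0$, $\mathbb EX=\infty$, $h>1$, and $0<\alpha<1$. Define $W_n$ by Eq.* **4**.

1) *If $\mathbb EX^\alpha<\infty$, then $W_n\to\infty$ a.s.*
2) *If $\mathbb EX^\alpha=\infty$, the limit set of $W_n$ is $[0,a]$ or $[0,a]\cup[c,\infty]$, with $0\le a\le c\le\infty$. For each $h$ and $\alpha$, all these sets occur.*
3) *The limit set is unchanged if $M_h'$ is replaced by $M_h^+$, by $M_h$ for integer $h$, or by $v_n$ or $v_n^+$ for $h=2$.*

Thus, for $b>2$, no nonnegative distribution with infinite mean satisfies $v_n^+\sim C(M_1')^b$ a.s. with $0<C<\infty$. This contrasts with the law for the lower semivariance in Eq. **5**.

## 5. Returns of Both Signs

**A. Upside Potential Ratio and Farinelli–Tibiletti Ratio.** Fix a benchmark $r_f$ and orders $p,q>0$. Put $A:=(X-r_f)_+^p$ and $B:=(X-r_f)_-^q$. The empirical ratio of Farinelli and Tibiletti (15) is

$$\Phi_n:=\bar A_n^{1/p}\big/\bar B_n^{1/q}.$$

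The choice $(p,q)=(1,1)$ gives the Omega index, and $(1,2)$ gives the upside potential ratio. Define

$$J_-:=\sum_n\mathbb P\{r_f-X>n^{1/q}\beta_A(n)^{1/p}\},\qquad J_+:=\sum_n\mathbb P\{X-r_f>n^{1/p}\beta_B(n)^{1/q}\}.$$

**Theorem 6.** *Suppose $X$ falls on each side of $r_f$ with positive probability and $\mathbb E(A+B)=\infty$. Exactly one of the following holds.*

1) *$J_-<\infty$, and $\Phi_n\to\infty$ a.s.*
2) *$J_+<\infty$, and $\Phi_n\to0$ a.s.*
3) *$J_-=J_+=\infty$, and a.s. $\liminf\Phi_n=0$ and $\limsup\Phi_n=\infty$.*

*If $p\ne q$, the limit set in case 3 is $[0,a]\cup[c,\infty]$ for some $0\le a\le c\le\infty$, and all these sets occur.*

**B. Lower Semivariance and Sortino Ratio.** We can now say exactly when Eq. **5** survives the presence of losses.

**Theorem 7.** *Let $X$ be real valued, with $\mathbb E|X|=\infty$ and $\mathbb P(X>0)>0$.*

1) *$v_n^-/(M_1')^2\to1$ a.s. if and only if*
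$$\sum_n\mathbb P\{X<-\sqrt n\,\beta_{X_+}(n)\}<\infty.\tag{7}$$
*Otherwise, $\limsup v_n^-/(M_1')^2=\infty$ a.s.*
2) *The limit set of the Sortino ratio $(M_1'-r_f)/(v_n^-)^{1/2}$ is $\{0\}$, $\{1\}$, or $[0,a]\cup[c,1]$ with $0\le a\le c\le1$. All these sets occur.*

For example, suppose the upper tail is of order $x^{-\alpha}$, with $0<\alpha<1$, and the lower tail is of order $x^{-\alpha'}$. Then $\beta_{X_+}(n)$ is of order $n^{1/\alpha-1}$, so Eq. **7** holds exactly when $\alpha'>2\alpha/(2-\alpha)$. This threshold exceeds $\alpha$. Losses with a strictly lighter tail than the gains can therefore destroy the law.

---

# SI Appendix

## A. Reading the Sample Backward

Assume (H), and write i.o. for "infinitely often." Let $\mathcal E_n$ be the $\sigma$-field generated by the unordered sample $\{Y_1,\dots,Y_n\}$, with multiplicities, and by $Y_{n+1},Y_{n+2},\dots$. These $\sigma$-fields decrease. Given $\mathcal E_n$, the first $n$ observations are in uniformly random order, and $\bar Y_{n,j},\bar Y_{n-1,j},\dots,\bar Y_{1,j}$ is a bounded martingale.

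Call $n$ *$\varepsilon$-uneven in coordinate $j$* if $\max_{i\le n}Y_{i,j}\ge\varepsilon S_{n,j}$. This event belongs to $\mathcal E_n$.

**Lemma A.1.** *For $n$ in a set of positive integers, let $G_n\in\mathcal E_n$, and suppose $\mathbb P(H_n\mid\mathcal E_n)\ge\kappa$ on $G_n$. Then*

$$\mathbb P\Big(\bigcup_n(G_n\cap H_n)\Big)\ge\kappa\,\mathbb P\Big(\bigcup_nG_n\Big).$$

*In particular, if $G_n$ occurs i.o. a.s., then $\mathbb P(G_n\cap H_n\text{ i.o.})\ge\kappa$.*

*Proof.* For a finite index set, partition $\bigcup G_n$ into the events $G_n\setminus\bigcup_{l>n}G_l\in\mathcal E_n$ and apply the hypothesis on each. Monotone limits give the rest. ∎

**Lemma A.2.** *Let $J$ be a set of coordinates, at least one of which has infinite mean, and let $0<\varepsilon\le1/(256d)$. Suppose $G_n\in\mathcal E_n$ occurs i.o. a.s. With probability at least $1/2$, there is a sequence of pairs $m\le n$, with $m\to\infty$, such that $G_n$ occurs, $m$ is $\varepsilon$-uneven in some coordinate of $J$, and*

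$$\bar Y_{m,j}\ge\tfrac12\bar Y_{n,j}\quad(j\in J),\qquad \max_{l\le n}\bar Y_{l,j}\le4d\,\bar Y_{n,j}\quad(1\le j\le d).\tag{S1}$$

*Proof.* Condition on $\mathcal E_n$, on the event that all $S_{n,j}>0$. Let $\sigma$ be the largest index at most $n$ that is $\varepsilon$-uneven in some coordinate of $J$. The index 1 always qualifies.

Fix $j\in J$, and set $Z_m:=\bar Y_{m,j}/\bar Y_{n,j}$ and $y_m:=Y_{m,j}/\bar Y_{n,j}$. Run $Z$ backward from $Z_n=1$. Stop at the first index $\tau$ at which $Z$ leaves $(1/2,2)$ or $\sigma$ is reached. We have

$$Z_{m-1}-Z_m=\frac{Z_m-y_m}{m-1},\qquad \mathbb E(y_m\mid\mathcal E_m)=Z_m,$$

and $y_m<2\varepsilon m$ when $m>\tau$. Given $\mathcal E_n$, all the $y_m$ have the same law, with mean 1. Since $\sum_{m\ge x}m^{-2}\le2/x$ for $x>0$,

$$\mathbb E\{(Z_\tau-1)^2\mid\mathcal E_n\}\le\mathbb E\Big\{\sum_{m\ge2}\frac{4y_1^2}{m^2}\mathbf 1(y_1<2\varepsilon m)\,\Big|\,\mathcal E_n\Big\}\le16\varepsilon.$$

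Outside an event of conditional probability at most $64\varepsilon$, we therefore have $\tau=\sigma$ and $Z_\sigma>1/2$. By the maximal inequality, the second bound in Eq. **S1** fails for a given coordinate with probability at most $1/(4d)$. So Eq. **S1** holds with $m=\sigma$ with conditional probability at least $1/2$.

Now apply Lemma A.1. Along the resulting pairs, $m\to\infty$, because $\bar Y_{m,j}\ge\bar Y_{n,j}/2\to\infty$ for a coordinate $j\in J$ with infinite mean. ∎

Taking $G_n$ to be the sure event and using the zero–one law, we see that $\varepsilon$-uneven indices occur i.o. a.s.

**Lemma A.3.** *Given $\varepsilon,\eta,\theta\in(0,1)$, there are $\kappa>0$ and $n_0$ with the following property. For $n\ge n_0$, on the event that all $S_{n,j}>0$, there are $\mathcal E_n$-measurable numbers $\pi_j\in[0,1]$ such that:*

1) *$\pi_j\ge\varepsilon$ whenever $n$ is $\varepsilon$-uneven in coordinate $j$;*
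2) *with conditional probability at least $\kappa$ given $\mathcal E_n$,*

$$\left|\log\frac{\bar Y_{l,j}}{\bar Y_{n,j}}-\log\Big(1-\pi_j+\pi_j\frac nl\Big)\right|\le\eta\qquad\text{for all } j \text{ and all }\theta n\le l\le n.\tag{S2}$$

*Proof.* Condition on $\mathcal E_n$, and rescale the coordinates so that each $S_{n,j}=1$. Put $\zeta:=\eta\theta/4$ and $Q:=\lceil4/\zeta\rceil$. Choose $0<\delta\le\varepsilon$ with $4d(Q+1)\delta/\zeta^2\le1/2$.

Call an observation *large* if one of its coordinates is at least $\delta$. There are $r\le d/\delta$ large observations. Let $\pi_j$ be their total in coordinate $j$. This gives part 1.

For large $n$, the probability that all large observations occupy positions at most $\theta n$ is at least $(\theta/2)^{d/\delta}$. Independently of these positions, the other $n':=n-r$ observations are in uniformly random relative order. Let $T_{s,j}$ be the sum of the first $s$ of them in coordinate $j$. Its mean is $(s/n')(1-\pi_j)$. Its variance is at most the sum of the squares of all $n'$ values, hence at most $\delta$.

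Apply Chebyshev's inequality with deviation $\zeta/2$ at the points $s=\lfloor in'/Q\rfloor$, $0\le i\le Q$, and use monotonicity in $s$ between them. For large $n$, with probability at least $1/2$,

$$|T_{s,j}-(s/n')(1-\pi_j)|\le\zeta\qquad\text{for all } s,j.$$

On both events, $S_{l,j}=\pi_j+T_{l-r,j}$ for $l\ge\theta n$. For large $n$, this differs from $\pi_j+(l/n)(1-\pi_j)$ by at most $2\zeta$. The latter quantity is at least $\theta$, so the relative error is at most $\eta/2$. Multiplying by $n/l$ and taking logarithms gives Eq. **S2**, with $\kappa=\frac12(\theta/2)^{d/\delta}$. ∎

## B. Proofs of Theorem 1 and Corollary 1

Put $\Gamma:=\sum_j|\gamma_j|$ and $g:=\min_{J\ne\emptyset}|\sum_{j\in J}\gamma_j|$. Nonresonance means that $g>0$. Given $\Delta,K>0$, choose $0<\varepsilon\le1/(256d)$ and $\eta\in(0,1)$ with $2\Gamma\varepsilon\le\Delta$ and $3\Gamma\eta\le\Delta$. Set

$$T:=\log(1/\varepsilon)+d(K+2\Gamma+2\Delta)/g,\qquad\theta:=e^{-T}.$$

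In this section, "uneven" means $\varepsilon$-uneven in some coordinate. We consider only indices at which all totals are positive.

**Step 1: indices that are not uneven.** At such an index $n$, both $Y_{n,j}/S_{n,j}$ and $1/n$ are less than $\varepsilon$. Since

$$\log(\bar Y_{n,j}/\bar Y_{n-1,j})=\log(1-1/n)-\log(1-Y_{n,j}/S_{n,j}),$$

we have $|L_n-L_{n-1}|\le2\Gamma\varepsilon\le\Delta$.

**Step 2: uneven indices.** Let $H_m$ be the event that the path $(L_l:\theta m\le l\le m)$ has all steps at most $\Delta$ and has diameter greater than $K$. We claim that $\mathbb P(H_m\mid\mathcal E_m)\ge\kappa>0$ whenever $m$ is uneven and exceeds a nonrandom bound.

On the event in Lemma A.3, applied at $m$, the vector $L_l-L_m$ is within $\Delta/3$ of $f(\log(m/l))$, where

$$f(t):=\sum_j\gamma_j\log(1-\pi_j+\pi_je^t).$$

The function $f$ is $\Gamma$-Lipschitz, and the points $\log(m/l)$ divide $[0,T]$ into gaps of length at most $1/(\theta m)$. The steps are therefore at most $\Delta$ once $\Gamma/(\theta m)\le\Delta/3$.

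Put $t_j:=\log(1/\pi_j)\in[0,\infty]$. For $t\ge0$, the quantity $1-\pi_j+\pi_je^t$ lies between $\max(1,\pi_je^t)$ and twice that value. Hence $f$ is within $\Gamma\log2$ of

$$f_0(t):=\sum_j\gamma_j(t-t_j)_+.$$

Because $m$ is uneven, some $t_j\le\log(1/\varepsilon)$. On $[\log(1/\varepsilon),T]$, the function $f_0$ thus has at most $d$ linear pieces. Each has velocity $\sum_{j\in J}\gamma_j$ for a nonempty set $J$, and so has speed at least $g$. Along the longest piece, $f_0$ moves at least $K+2\Gamma+2\Delta$. Every value $f_0(t)$, $0\le t\le T$, is at distance less than $\Gamma+\Delta$ from some $L_l-L_m$. This proves the claim.

**Step 3: the limit set $\Lambda$ contains $\infty$.** Otherwise $\Lambda$ is a nonrandom compact subset of $\mathbb R^k$, and $L_n$ a.s. eventually stays in a fixed ball. Let $K$ be the diameter of that ball. Uneven indices occur i.o., so Lemma A.1 gives $\mathbb P(H_m\text{ i.o.})\ge\kappa$. This is a contradiction.

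**Step 4: $\Lambda$ is connected.** Otherwise $\Lambda$ is a disjoint union of nonempty closed sets $\Lambda_0$ and $\Lambda_1$, with $\infty\in\Lambda_1$. Then $\Lambda_0$ is compact in $\mathbb R^k$. For small $\Delta$, the compact shell

$$D:=\{z:\Delta\le\operatorname{dist}(z,\Lambda_0)\le2\Delta\}$$

is disjoint from $\Lambda$. So $L_n$ a.s. visits $D$ only finitely often. Take $K:=\operatorname{diam}\Lambda_0+2\Delta$.

Let $G_m$ be the event that $m$ is uneven and that, for some $n\ge m$, we have $\operatorname{dist}(L_n,\Lambda_0)<\Delta$ and no index in $(m,n]$ is uneven. Then $G_m\in\mathcal E_m$. Also, $G_m$ occurs i.o. a.s.: take arbitrarily large $n$ with $L_n$ near $\Lambda_0$, and let $m$ be the last uneven index at most $n$.

By Lemma A.1, $G_m\cap H_m$ occurs i.o. with positive probability. On this event, the backward path from $L_n$ to $L_{\lceil\theta m\rceil}$ has steps at most $\Delta$, by Step 1 and the definition of $H_m$. It starts in the open $\Delta$-neighborhood of $\Lambda_0$, and its diameter forces it to leave that neighborhood. Its first point outside lies in $D$. Thus $D$ is visited i.o. with positive probability, a contradiction. ∎

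For Corollary 1, take $k=1$. The compactified line is a circle, so the complement of $\Lambda$ is an open interval of $\mathbb R$, possibly empty. Since $\infty\in\Lambda$, the closed set $\mathcal C$ contains $0$ or $\infty$. The three stated forms follow. ∎

## C. Constructions

**Lemma C.1.** *Let $0\le a\le c\le\infty$, and let $\mathcal C$ be the limit set of $R_n=\bar A_n/\bar B_n^{\,b}$.*

1) *For each $b>0$, some pair with $AB=0$ and $\mathbb EA=\mathbb EB=\infty$ has $\mathcal C=[0,a]\cup[c,\infty]$.*
2) *For $b>h>1$, each of $[0,a]\cup[c,\infty]$ and $[0,a]$ occurs for some pair $(A,B)=(X^h,X)$ with $X\ge0$ and $\mathbb EX=\infty$.*

*Proof.* We may assume $a<\infty$ and $c>0$, since $[0,\infty]$ is obtained with $a=c=1$.

We add labeled atoms in stages. In part 1, stage 1 consists of $(1,0)$ and $(0,1)$, each with probability $1/4$. In part 2, it consists of $X=1$, with probability $1/2$. Set $n_1:=4$. Stage $k\ge2$ has an integer $n_k\ge k^7n_{k-1}$ and two atoms:

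- a *leading atom*, with probability $1/n_k$;
- a *cutoff atom*, with probability $(\log k)/n_k$.

All remaining mass is placed at the origin. The leading atoms will sweep out the required intervals, and the cutoff atoms will end each sweep at the required endpoint.

*Counts.* For an atom with probability $P$, let $\rho(n)$ be its count among the first $n$ observations, divided by $nP$. The backward martingale inequalities give

$$\mathbb P\{\sup_n\rho(n)>x\}\le\frac1x,\qquad\mathbb P\{\sup_{n\ge m}|\rho(n)-1|>\eta\}\le\frac1{\eta^2mP}.\tag{S3}$$

Call $[n_k/k^3,\ n_{k+1}/(k+1)^3)$ *epoch $k$*. The following hold a.s. for large $k$, uniformly over $n$ in epoch $k$.

(i) No atom of a later stage has appeared. Indeed, stage $l$ appears before time $n_l/l^3$ with probability at most $(1+\log l)/l^3$.

(ii) All atoms of earlier stages have $\rho(n)=1+o(1)$, uniformly. By Eq. **S3**, the probability of any deviation greater than $\eta$ is at most $4/(\eta^2k^3)$.

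(iii) Each atom of stage $k$ has $\rho(n)\in\{0\}\cup[k^{-3},k^3]$. The lower bound is automatic if the count is positive and $nP\le k^3$. The other bounds follow from Eq. **S3**.

(iv) The cutoff atom appears no later than time $(1+o(1))n_k$. The probability that it has not appeared by time $tn_k$ is $O(k^{-t})$, which is summable for $t>1$.

Next, fix a rational $t\in(0,1]$. The blocks of indices $[n_k/k^3,\lceil tn_k\rceil]$ are disjoint. With probability of order $k^{-t}$, block $k$ contains exactly one leading atom and no cutoff atom of stage $k$. By the second Borel–Cantelli lemma, this happens for infinitely many odd $k$ and infinitely many even $k$.

Consider the times in epoch $k$ when its leading atom has appeared and its cutoff atom has not. By (iv), the leading atom has $\rho\ge1-o(1)$ at those times. By (i) and the preceding paragraph, every point of $[1,\infty]$ is a limit of such values of $\rho$, along each parity of $k$.

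*Locations.* Let $u_k$ and $w_k$ be the contributions of the stages before $k$ to $\mathbb EA$ and $\mathbb EB$. We choose the cutoff atom so that

$$R_n\le1/k\quad(k\text{ odd}),\qquad R_n\ge k\quad(k\text{ even})\tag{S4}$$

whenever later stages are absent, earlier atoms have $\rho\in[1/2,2]$, the leading atom has $\rho\in[0,k^3]$, and the cutoff atom has $\rho\in[k^{-3},k^3]$. Setting every $\rho$ equal to 1 shows that $u_{k+1}/w_{k+1}^b$ then obeys the same bound.

For odd $k$ in part 1, put both atoms on the $B$-axis. Let the leading atom contribute $(u_k/a)^{1/b}$ to $\mathbb EB$. This dominates $w_k$ as $k\to\infty$, because $u_k/w_k^b\ge k-1$. After the leading atom and before the cutoff, therefore,

$$R_n=(1+o(1))\,a\rho^{-b},$$

where $\rho$ refers to the leading atom. Place the cutoff atom far enough out to ensure Eq. **S4**.

For odd $k$ in part 2, put the leading atom at $x=(n_k^{b-1}/a)^{1/(b-h)}$. Since $b>h>1$, we can take $n_k$ so large that $x/n_k\ge kw_k$ and $x^h/n_k\ge ku_k$. After the leading atom and before the cutoff,

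$$R_n=(1+o(1))\,a\rho^{1-b}.$$

With $n_k$ fixed, a cutoff atom at $x'\to\infty$ gives $R_n=O((x')^{h-b})$. So Eq. **S4** can again be ensured.

For even $k$, let the leading and cutoff atoms contribute $cw_k^b$ and $k^4(3w_k)^b$ to $\mathbb EA$, respectively. In part 1, put them on the $A$-axis. In part 2, an atom with probability $P$ that contributes $u$ to $\mathbb EX^h$ contributes $u^{1/h}P^{1-1/h}$ to $\mathbb EX$. Take $n_k$ so large that both contributions to $\mathbb EX$ are at most $w_k/k^5$. In either part, Eq. **S4** holds. Since $u_k/w_k^b\to0$ along even $k$, after the leading atom and before the cutoff we have

$$R_n=(1+o(1))\,c\rho.$$

If $a=0$ or $c=\infty$, put the corresponding leading atoms at the origin instead.

*Conclusion.* Before either atom of stage $k$ appears in epoch $k$, $R_n=(1+o(1))u_k/w_k^b$. These times and the times after the cutoffs contribute exactly the limit points $0$ and $\infty$. The remaining times add exactly $[0,a]$ and $[c,\infty]$. Eq. **S4** forces $u_k,w_k\to\infty$, so the means are infinite.

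To obtain $[0,a]$ in part 2, use the recipe for odd $k$ at every stage. That recipe does not require $u_k/w_k^b$ to be large, and it still forces $w_k\to\infty$. ∎

**Lemma C.2.** *For resonant nonzero real exponents, every nonempty closed set $F\subset[0,\infty]$ is the limit set for some law satisfying (H).*

*Proof.* Take a sequence in $(0,\infty)$ whose limit set is $F$. Repeat its terms over long enough blocks, starting with a block of 1's if necessary. This gives a sequence $z_k$ with limit set $F$ such that $|\log z_k|\le k$ and $\sum_{k:z_k\in U}1/k=\infty$ for every open $U$ meeting $F$.

Let $\sum_{j\in J}\gamma_j=0$, and fix $j_0\in J$. Let $N$ be a positive integer variable with $\mathbb P(N\ge k)=1/k$. Define coordinate $j$ of $Y$ to be $1$ for $j\notin J$, $e^{N^3}$ for $j\in J\setminus\{j_0\}$, and $e^{N^3}z_N^{1/\gamma_{j_0}}$ for $j=j_0$.

Let $N_n^*:=\max_{i\le n}N_i$. The events that $k$ is a value of $(N_n^*)$ are independent, as for any discrete record sequence, and have probabilities $\mathbb P(N=k\mid N\ge k)=1/(k+1)$. The maximum is ever tied at $k$ with probability $(k+1)^{-2}$. Also, $\sum_n\mathbb P(N_n^*<\sqrt n)<\infty$.

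Hence, a.s. for large $n$, the maximum is unique and $n\le(N_n^*)^2$. The maximal observation then carries a share $1-o(1)$ of each total $S_{n,j}$, $j\in J$. It follows that $R_n=(1+o(1))z_{N_n^*}$, and the second Borel–Cantelli lemma gives $\mathcal C=F$. ∎

## D. Proofs of Theorems 2–4

**Proof of Theorem 2.** Part 1 is Lemma C.2. Suppose the exponents are nonresonant.

*The listed sets occur.* For $\{0\}$ and $\{\infty\}$, let all but one coordinate equal 1. For $[0,a]\cup[c,\infty]$, set the coordinates with positive exponents equal to $A$ and the others equal to $B$. Then $R_n=(\bar A_n/\bar B_n^{\,b})^{\gamma_+}$ with $b=\gamma_-/\gamma_+$, and Lemma C.1(1) applies.

If $0<\gamma_j<\gamma_-$, choose $1<h<b:=\gamma_-/\gamma_j$. Set coordinate $j$ equal to $X^h$, the coordinates with negative exponents equal to $X$, and the rest equal to 1. Lemma C.1(2) yields every $[0,a]$. Taking reciprocals gives the assertion for $[c,\infty]$.

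*No other set occurs.* Let $J:=\{j:\gamma_j<0\}$. By Corollary 1 and symmetry, it suffices to prove that $\liminf R_n\in\{0,\infty\}$ when $s:=\min_{j\in J}|\gamma_j|-\gamma_+\ge0$. Nonresonance gives $s>0$.

If all coordinates in $J$ have finite means, then $R_n\to\infty$. Otherwise, suppose $\liminf R_n<K<\infty$. Apply Lemma A.2 with $G_n=\{R_n<K\}$, and then the zero–one law. There are a.s. infinitely many $m$ that are $\varepsilon$-uneven in a coordinate of $J$ and satisfy $R_m\le(4d)^{\gamma_+}2^{\gamma_-}K$.

Apply Lemmas A.3 and A.1 at these indices, with $\eta=1/2$, and put $l=\lceil\theta m\rceil$. With positive probability, for infinitely many such $m$, every ratio $\bar Y_{l,j}/\bar Y_{m,j}$ lies in $[e^{-1},e/\theta]$, and one of them with $j\in J$ is at least $\varepsilon/(e\theta)$. Hence $R_l\le C\theta^s$, where $C$ does not depend on $\theta$. The lower limit is nonrandom, so letting $\theta\downarrow0$ gives $\liminf R_n=0$. ∎

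**Proof of Theorem 3.** Let $I_n:=\mathbf 1(R_n\in U)$ and $p_n:=\mathbb EI_n$. For $m\le n$, condition $I_n-p_n$ on each of $\lfloor n/m\rfloor$ disjoint blocks of $m$ observations. The resulting projections are orthogonal and, by symmetry, have equal variances. Thus $\operatorname{Var}\mathbb E(I_n\mid Y_1,\dots,Y_m)\le2(m/n)p_n$, and

$$|\operatorname{Cov}(I_m,I_n)|\le\sqrt{m/n}\,(p_m+p_n).$$

Summing gives $\operatorname{Var}(\sum_{n\le N}I_n/n)\le C\sum_{n\le N}p_n/n$. If $\sum p_n/n=\infty$, Chebyshev's inequality shows that $\sum I_n/n=\infty$ a.s., so $U$ is visited i.o.

Conversely, let $z\in\mathcal C$. Choose a neighborhood $U'$ of $z$ and $\eta>0$ such that $e^tU'\subset U$ for $|t|\le\eta$. For $m=\lceil(1-\delta)n\rceil$, we have $\mathbb E(1-S_{m,j}/S_{n,j}\mid\mathcal E_n)\le\delta$. By Markov's inequality and monotonicity of the sums, we can fix $\delta\in(0,1/2)$ so that, with conditional probability at least $1/2$,

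$$|\log R_l-\log R_n|\le\eta\qquad\text{for all }(1-\delta)n\le l\le n.$$

Lemma A.1 then gives

$$\sum_{2^{k-1}\le l<2^{k+1}}\frac{p_l}l\ \ge\ \frac\delta4\,\mathbb P\{R_n\in U'\text{ for some }2^k\le n<2^{k+1}\}.$$

Since $U'$ is visited i.o., the first Borel–Cantelli lemma shows that the right side is not summable in $k$. ∎

**Proof of Theorem 4.** Write $\beta=\beta_A$, $S_n=A_1+\dots+A_n$, and $t_0=2/\mathbb P(A>0)$. Use Eq. **3** and the bounds $\frac12\min(z,1)\le1-e^{-z}\le\min(z,1)$. For $t\ge t_0$, they give

$$(1-1/t)^{n-1}\le\mathbb E e^{-S_{n-1}/(t\beta(t))}\le e^{-(n-1)/(2t)}.$$

Consequently, for $n,t\ge t_0$,

$$\mathbb P\{S_{n-1}\le2n\beta(n)\}\ge e^{-1}-e^{-2}>\tfrac15,\qquad\mathbb P\{S_{n-1}\le t\beta(t)\}\le e^{1-n/(4t)}.\tag{S5}$$

For a value $(x,y)$ of $(A,B)$ with $y>0$, put $g_x(t):=xt^{b-1}+t^b\beta(t)$. Set $s:=b-1$ if $b>1$. Otherwise $x=0$, and we set $s:=b$. In both cases,

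$$g_x(\lambda t)\ge\lambda^sg_x(t)\qquad(\lambda\ge1).\tag{S6}$$

The terms of the series in Eq. **6** are $\mathbb P\{B^b>g_A(n)\}$, and they are nonincreasing.

*Divergence.* Fix $K>1$, and let $F_n:=\{B_n^b>Kg_{A_n}(n)\}$. Choose an integer $m$ with $m^s\ge K$. By Eq. **S6**, $\mathbb P(F_n)\ge\mathbb P\{B^b>g_A(mn)\}$, so $\sum\mathbb P(F_n)=\infty$.

For $n\ge t_0$, let $F_n':=F_n\cap\{S_{n-1}\le2n\beta(n)\}$. Independence and Eq. **S5** give $\mathbb P(F_n')\ge\mathbb P(F_n)/5$. Therefore $\mathbb P(F_l'\cap F_n')\le25\,\mathbb P(F_l')\mathbb P(F_n')$ for $l\ne n$. By the Kochen–Stone lemma (16), events with a divergent sum of probabilities and this pairwise bound occur i.o. with probability at least $1/25$. On $F_n'$, we have $\bar A_n/\bar B_n^{\,b}<2/K$. Since $K$ is arbitrary and the lower limit is nonrandom, that limit is zero.

*Convergence.* We first show that, for each $\delta\in(0,1)$,

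$$(B_n/n)^b\le\delta\bar A_n\qquad\text{for all large }n,\text{ a.s.}\tag{S7}$$

Let $\nu=\nu(x,y)$ be the least integer $n\ge t_0$ with $g_x(n)\ge y^b$. Convergence of the series gives $\mathbb E\{\nu(A,B);B>0\}<\infty$.

Condition on $(A_n,B_n)=(x,y)$ with $y>0$. Suppose $\lambda:=n/\nu\ge\delta^{-2/s}$, and put $\eta:=\min(s,1)/2$, $k:=\lambda^\eta$, and $t:=n/k\ge\nu$. If $S_{n-1}>t\beta(t)$, then Eq. **S6** gives

$$n^{b-1}(x+S_{n-1})>k^{b-1}g_x(t)\ge k^{b-1}(\lambda/k)^sy^b\ge\lambda^{s/2}y^b\ge y^b/\delta.$$

By Eq. **S5**, the inequality in Eq. **S7** thus fails with conditional probability at most $\exp\{1-(n/\nu)^\eta/4\}$. Including the indices $n<\delta^{-2/s}\nu$, the conditional failure probabilities sum to at most $C\nu$, where $C$ depends only on $\delta$ and $s$. Integrating over $(x,y)$ and applying Borel–Cantelli proves Eq. **S7**.

If $\mathbb EB<\infty$, the theorem follows from the strong law. Otherwise, suppose $\liminf\bar A_n/\bar B_n^{\,b}<K<\infty$. Apply Lemma A.2 with $J$ consisting of the $B$-coordinate and $G_n=\{\bar A_n<K\bar B_n^{\,b}\}$. With positive probability, there are triples $i\le m\le n$, with $m\to\infty$, such that

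$$B_i\ge\varepsilon m\bar B_m\ge\tfrac\varepsilon2\,i\,\bar B_n,\qquad\bar A_i\le8\bar A_n<8K\bar B_n^{\,b}.$$

Along these triples $B_i\to\infty$, so $i\to\infty$. Moreover, $(B_i/i)^b>(\varepsilon/2)^b\bar A_i/(8K)$. This contradicts Eq. **S7**. ∎

## E. Proofs of Theorems 5–7

**Proof of Theorem 5.** Put $b=\alpha(h,1)$, so that $b-h=\alpha(b-1)>0$.

Suppose $\mathbb EX^\alpha<\infty$. Hölder's inequality, applied to the observations above $K$, gives

$$(M_1'-K)_+^b\le M_h'\Big\{\frac1n\sum_{i\le n}X_i^\alpha\mathbf 1(X_i>K)\Big\}^{b-1}.$$

Since $M_1'\to\infty$, letting $n\to\infty$ and then $K\to\infty$ proves part 1.

Suppose $\mathbb EX^\alpha=\infty$. For every $K$, a.s. $X_n>Kn^{1/\alpha}$ i.o. At those indices,

$$W_n\le n^{b-1}\Big(\sum_{i\le n}X_i\Big)^{h-b}\le K^{h-b}.$$

So $0$ is a limit point. Corollary 1 and Lemma C.1(2) now give part 2. The examples in that lemma have $\mathbb EX^\alpha=\infty$ by part 1.

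Finally, let $f_n(K)$ be the fraction of the first $n$ observations with $|X_i|>K$. Hölder's inequality gives $M_1'\le K+(M_h')^{1/h}f_n(K)^{1-1/h}$. Hence $M_1'=o((M_h')^{1/h})$ a.s. Since $0\le X_i-(X_i-M_1')_+\le M_1'$, Minkowski's inequality yields $M_h^+/M_h'\to1$. Also, $M_h^-\le(M_1')^h=o(M_h')$. Part 3 follows. ∎

**Proof of Theorem 6.** Here $AB=0$. Apply Theorem 4 to $(A,B)$ with $b=p/q$, and to $(B,A)$ with $b=q/p$. The two series are $J_-$ and $J_+$, which gives the three cases.

If $p\ne q$, the exponents $1/p$ and $-1/q$ are nonresonant, so Corollary 1 gives the form of the limit set. To realize each set, take $(A,B)$ from Lemma C.1(1), with $b=p/q$ and endpoints $a^p$ and $c^p$, and put $X=r_f+A^{1/p}-B^{1/q}$. ∎

**Proof of Theorem 7.** Let $P_n$, $Q_n$, and $D_n$ be the sample means of $X_+$, $X_-$, and $X_-^2$, respectively. Put $s_n:=(P_n^2+D_n)^{1/2}$, which tends to infinity a.s. Let $\|\cdot\|$ denote the $L^2$ norm under the empirical distribution. With $f_n(K)$ as above,

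$$Q_n\le K+\{D_nf_n(K)\}^{1/2},\qquad\|\min(X_+,P_n)\|\le K+P_nf_n(K)^{1/2}.$$

Letting $n\to\infty$ and then $K\to\infty$ shows that both left sides are $o(s_n)$ a.s. In particular, $M_1'=P_n+o(s_n)$. Now

$$(P_n-X)_+=P_n+X_--\min(X_+,P_n),\qquad\|P_n+X_-\|^2=s_n^2+2P_nQ_n.$$

The triangle inequality therefore gives $(v_n^-)^{1/2}=(1+o(1))s_n$. For every fixed $r_f$, it follows that

$$\frac{M_1'-r_f}{(v_n^-)^{1/2}}=\psi\Big(\frac{P_n}{D_n^{1/2}}\Big)+o(1)\quad\text{a.s.},\qquad\psi(u):=\frac u{\sqrt{1+u^2}}.$$

With $\psi(\infty)=1$, the map $\psi$ is an increasing homeomorphism from $[0,\infty]$ onto $[0,1]$.

If $X\ge0$ a.s., the ratio tends to 1 and the series in Eq. **7** vanishes. Otherwise, $P_n/D_n^{1/2}$ is the upside potential ratio with benchmark 0, and the series in Eq. **7** is its $J_-$. Theorem 6 gives part 1 and the list in part 2.

The examples from Lemma C.1(1) have $\mathbb EX_+=\infty$ and realize every set $[0,a]\cup[c,1]$. Bounded losses with $\mathbb EX_+=\infty$ give $\{1\}$, and bounded gains with $\mathbb EX_-=\infty$ give $\{0\}$. ∎
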